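# An Almost Everywhere Stepping Stone for Coefficient Regularized Support Vector Machines Regression with Symmetric Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study support vector machines regression with $l^q$ coefficient regularization, $1\le q<\infty$, when the kernel is symmetric but indefinite. Such a kernel can fail completely under an unfavourable input distribution. We show that failure is exceptional. For any continuous symmetric kernel $K$, any Mercer kernel $G$ and any sample, the hypothesis error of $K+tG$, averaged over $t\in[-1,1]$, obeys the bound known for $G$, up to a factor depending only on $q$. Under approximation and capacity conditions this gives polynomial learning rates for almost every $t$, with no regularity of the input distribution. Suppose further that $q\le2$, that Mercer kernels $G_1,\dots,G_k$ have capacity exponent $p$, that the target lies in the sum of their reproducing kernel spaces, and that the noise has bounded density and variance power one. Then almost every real combination $\sum c_jG_j$ attains in expectation the minimax order $m^{-2/(2+p)}$, up to logarithms. The exceptional set necessarily depends on the distribution.

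## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a probability measure on $X\times[-M,M]$ with marginal $\rho_X$. We observe an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, with $m\ge3$. Support vector machines regression (SVMR) uses the loss $V(y,v)=\max\{0,|y-v|-\varepsilon\}$, $\varepsilon\ge0$, and the errors
$$\mathcal E(f)=\int V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$

Throughout, $G$ is a Mercer kernel on $X$, that is, continuous, symmetric and positive semidefinite. Its reproducing kernel Hilbert space is $(\mathcal H_G,\|\cdot\|_G)$, and we put $G_x=G(x,\cdot)$ and $\kappa=\sup_x\|G_x\|_G>0$. The kernel $K$ is only assumed continuous and symmetric. We consider the family
$$K_t=K+tG,\qquad t\in\mathbb R.\tag1$$
For example, if $K=K_+-K_-$ is a difference of Mercer kernels and $G=K_++K_-$, then $K_t=(1+t)K_+-(1-t)K_-$.

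**Definition 1.** For $1\le q<\infty$ and $\lambda>0$, the coefficient regularized SVMR with kernel $K_t$ is $f_{\mathbf z,t}=\sum_i\alpha_i^{\mathbf z}K_t(x_i,\cdot)$, where $\alpha^{\mathbf z}$ is any measurably chosen minimizer of
$$\mathcal E_{\mathbf z}\Big(\sum_{i=1}^m\alpha_iK_t(x_i,\cdot)\Big)+\lambda\sum_{i=1}^m|\alpha_i|^q.\tag2$$

For Mercer kernels, Tong, Chen and Yang [1] derived learning rates for (2) without any regularity condition on $\rho_X$. They use the classical SVMR solution, whose coefficients lie in a box, as a stepping stone; see also [2, 3]. Problem (2) stays convex for indefinite kernels, which are common in applications [4]. Remark 19 of [1] asks for an extension of the method to that setting.

Existing analyses of indefinite kernels make assumptions that involve the marginal. One approach [5, 6] bounds the mass of small balls from below (the $L_\tau$ condition). Another [7–9], for least squares and $q=2$, assumes that the target lies in the range of $|L_K|^\vartheta$, where $L_K$ is the integral operator on $L^2(\rho_X)$. It yields optimal rates, but for indefinite $K$ this range depends on $\rho_X$ in an opaque way. A different, nonconvex scheme is studied in [10]. The following example shows that some restriction is needed.

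**Example 2.** On $[0,1]$ take the kernel $e^{-(x-u)^2}-ce^{-2(x-u)^2}$, with $1/2<c<2/3$. Let $\rho_X$ be uniform on $\{0,x_c\}$, where $e^{-x_c^2}=(1-c)/c$. All four entries of the kernel matrix on these points equal $1-c$. Every output of (2) therefore has equal values at the two points, whatever the target.

So every $c$ in this interval fails for some distribution. We prove that the picture changes when the distribution is fixed first.

- Theorem 5 is a stepping stone inequality for (1), valid for every $K$, $G$ and marginal. Its best constant has exact order $q$. It is false for $q=\infty$, the box constraint used in [1], and false for nonsymmetric $K$.
- Theorem 15 derives learning rates for all $1\le q<\infty$ under approximation, variance and capacity conditions. When $G\pm K$ are Mercer kernels, the hypotheses of [1], imposed on $G$, suffice.
- Theorem 16 and Corollary 17 give the minimax order, up to logarithms, for almost every signed combination of Mercer kernels, under the conditions listed in the abstract.

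The rates are in expectation. They concern almost every $t$, a random $t$, or a tuned $t$, and by Example 2 they cannot hold for a prescribed kernel under all distributions.

The Hilbert space case of our estimate (Lemma 8) is the spectral averaging principle from the theory of random Schrödinger operators [11, 12]. To our knowledge, the $L^1$–$L^q$ inequality, its sharpness, and the use of averaging to bound the hypothesis error are new.

## 2. Error Decomposition and Hypothesis Error

Let $f^*$ minimize $\mathcal E$ over measurable functions, with $|f^*|\le M+\varepsilon$ almost everywhere. Let $\pi(f)$ be the truncation of $f$ to $[-M-\varepsilon,M+\varepsilon]$, which does not increase the loss. We estimate
$$e(\mathbf z,t)=\mathcal E(\pi(f_{\mathbf z,t}))-\mathcal E(f^*).$$
The regularization parameter is always written as
$$\lambda=m^{q-1}\Delta R^{-q},\qquad 0<\Delta\le1\le R.\tag3$$
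The letter $C$ denotes constants depending only on $q$, $M$, $\varepsilon$, the kernels, and the constants in our assumptions. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$.

### 2.1. Error Decomposition

We separate a hypothesis error from the sample error, following the idea of [13].

**Proposition 3.** *For a bounded measurable function $f$, put*
$$S(\mathbf z,t)=e(\mathbf z,t)-2\Big\{\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,t}))-\mathcal E_{\mathbf z}(f^*)+\lambda\sum_i|\alpha^{\mathbf z}_i|^q\Big\},$$
$$P(\mathbf z,t,f)=\mathcal E_{\mathbf z}(f_{\mathbf z,t})+\lambda\sum_i|\alpha^{\mathbf z}_i|^q-\mathcal E_{\mathbf z}(f).$$
*Then, even if $t$ depends on $\mathbf z$,*
$$\mathbb E\,e(\mathbf z,t)\le\mathbb E\,S(\mathbf z,t)+2\,\mathbb E\,P(\mathbf z,t,f)+2\{\mathcal E(f)-\mathcal E(f^*)\}.\tag4$$

*Proof.* Since truncation does not increase the loss, $e\le S+2P+2\{\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^*)\}$. Take expectations. □

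The last term is controlled by the usual approximation condition for $G$: for some $0<\beta\le1$,
$$\min_{f\in\mathcal H_G}\{\mathcal E(f)-\mathcal E(f^*)+\mu\|f\|_G^2\}\le c_\beta\mu^\beta,\qquad\forall\mu>0.\tag5$$
We denote the minimizer by $f_\mu$. This condition does not involve $K$.

### 2.2. Hypothesis Error Estimate

Let $\nu$ be any Borel probability measure on $X$. Write $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ for the norm of $L^q(\nu)$ and the integral pairing, and let $1/q+1/q'=1$. Put
$$L_Kg=\int K(u,\cdot)g(u)\,d\nu(u),\qquad L_t=L_K+tL_G.$$
For $f\in\mathcal H_G$, the reproducing property gives $\langle f,\sigma\rangle=\langle f,L_G\sigma\rangle_G$. Hence
$$\langle f,\sigma\rangle^2\le\|f\|_G^2\,\langle L_G\sigma,\sigma\rangle.\tag6$$
When $\nu$ is the empirical measure $\nu_{\mathbf x}$ of the inputs, the choice $\alpha_i=g(x_i)/m$ in (2) shows that, for every $g$,
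$$P(\mathbf z,t,f)\le\mathcal E_{\mathbf z}(L_tg)-\mathcal E_{\mathbf z}(f)+\Delta(\|g\|_q/R)^q.\tag7$$
We therefore study
$$d_t(f,R)=\inf\{\|f-L_tg\|_1:\|g\|_q\le R\}.$$
The following identity takes the place of positive definiteness.

**Lemma 4.** *Let $A,B$ be bounded self-adjoint operators on a real separable Hilbert space, and let $A_t=A+tB$. Let $t\mapsto\sigma_t$ be a bounded measurable map from $\mathbb R$ into this space with compact support, and put $\bar\sigma=\int\sigma_t\,dt$. Then*
$$\langle B\bar\sigma,\bar\sigma\rangle=2\pi\int\langle A_t\sigma_t,(H\sigma)_t\rangle\,dt,\tag8$$
*where $(H\sigma)_t=\pi^{-1}\,\mathrm{p.v.}\!\int\sigma_v\,(t-v)^{-1}dv$ is the Hilbert transform.*

*Proof.* By symmetry of $A$ and $B$,
$$(t-v)\langle B\sigma_t,\sigma_v\rangle=\langle A_t\sigma_t,\sigma_v\rangle-\langle A_v\sigma_v,\sigma_t\rangle.$$
Divide by $t-v$ and integrate over $|t-v|>\zeta$. Exchanging $t$ and $v$ in the last term gives
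$$\iint_{|t-v|>\zeta}\langle B\sigma_t,\sigma_v\rangle\,dv\,dt=2\int\Big\langle A_t\sigma_t,\int_{|t-v|>\zeta}\frac{\sigma_v\,dv}{t-v}\Big\rangle dt.$$
Let $\zeta\to0$ and use the $L^2$ convergence of truncated Hilbert transforms. □

**Theorem 5.** *Let $K$ be continuous and symmetric, $G$ a Mercer kernel, $\nu$ any probability measure on $X$, and $1\le q<\infty$. For all $f\in\mathcal H_G$ and $R,\eta>0$,*
$$\big|\{t\in\mathbb R:d_t(f,R)>\eta\}\big|\le C_q\frac{\|f\|_G^2}{R\eta},\qquad C_q=4\max\{q,2\}.\tag9$$

*Proof.* As $d_t$ is nondecreasing in $q$, we may assume $q\ge2$. The Hahn–Banach theorem and the symmetry of $K_t$ give
$$d_t(f,R)=\sup_{\|\sigma\|_\infty\le1}\{\langle f,\sigma\rangle-R\|L_t\sigma\|_{q'}\}.\tag{10}$$
The set in (9) is thus the union, over $\sigma$, of the open sets on which the expression in braces exceeds $\eta$.

Let $E$ be a compact subset of this union. Finitely many of the open sets cover $E$. On each of them, multiply the corresponding $\sigma$ by $\eta/\langle f,\sigma\rangle\in(0,1)$. We obtain a measurable map $t\mapsto\sigma_t$, with finitely many values and vanishing outside $E$, such that
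$$\|\sigma_t\|_\infty\le1,\qquad\langle f,\sigma_t\rangle=\eta,\qquad\|L_t\sigma_t\|_{q'}\le\eta/R\qquad(t\in E).$$

For $q\ge2$, the norm of $H$ on real $L^q(\mathbb R)$ is $\cot(\pi/2q)\le2q/\pi$ [14]. By Fubini's theorem the same bound holds on $L^q(dt\times d\nu)$. Now (6), (8) and Hölder's inequality yield
$$\eta^2|E|^2=\langle f,\bar\sigma\rangle^2\le\|f\|_G^2\cdot2\pi\cdot\frac\eta R|E|^{1/q'}\cdot\frac{2q}\pi|E|^{1/q}.$$
So $|E|\le4q\|f\|_G^2/(R\eta)$, and inner regularity finishes the proof. □

**Remark 6.** For the Mercer kernel $G$ itself, (6), (10) and $\langle L_G\sigma,\sigma\rangle\le\|L_G\sigma\|_1$ bound the distance by $\|f\|_G^2/(4R)$, even for $q=\infty$. This is essentially the stepping stone of [1]. Theorem 5 gives $K_t$ the same bound, up to the factor $4C_q/\delta$, outside a set of parameters of measure $\delta$. The bound does not depend on $K$ or $\nu$.

**Corollary 7.** *For every sample $\mathbf z$ and every $f\in\mathcal H_G$,*
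$$\int_{-1}^1\max\{P(\mathbf z,t,f),0\}\,dt\le4\Delta+\frac{2qC_q\|f\|_G^2}R.\tag{11}$$

*Proof.* Take $\nu=\nu_{\mathbf x}$ and $a\ge1$. The loss is 1-Lipschitz, so (7) gives $P\le2a\Delta$ whenever $d_t(f,a^{1/q}R)\le a\Delta$. By (9),
$$|\{t:P>2a\Delta\}|\le\frac{C_q\|f\|_G^2}{R\Delta}\,a^{-1-1/q}.$$
Integrate in $a$, using the trivial bound $2$ on $[-1,1]$ for $a<1$. □

For fast rates we need the Hilbert space version. The estimate (14) is classical spectral averaging [11, 12]; we derive it from Lemma 4 for completeness.

**Lemma 8.** *Let $A,B$ be as in Lemma 4, and let $v$ satisfy $\langle v,\sigma\rangle^2\le F^2\langle B\sigma,\sigma\rangle$ for all $\sigma$. For $\delta>0$ put*
$$Q(t,\delta)=\min_g\{\|v-A_tg\|^2+\delta^2\|g\|^2\},\qquad\sigma_t=\delta^2(A_t^2+\delta^2)^{-1}v.$$
*Then*
$$Q(t,\delta)=\langle v,\sigma_t\rangle=\|\sigma_t\|^2+\delta^{-2}\|A_t\sigma_t\|^2,\tag{12}$$
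$$\langle v,\tau\rangle^2\le Q(t,\delta)\,(\|\tau\|^2+\delta^{-2}\|A_t\tau\|^2)\quad\text{for all }\tau,\tag{13}$$
$$\int_{\mathbb R}Q(t,\delta)\,dt\le\pi\delta F^2.\tag{14}$$

*Proof.* The spectral theorem gives (12). Inequality (13) is the Cauchy–Schwarz inequality for the form of $1+\delta^{-2}A_t^2$, applied to $\sigma_t$ and $\tau$.

Restrict $\sigma_t$ to a bounded interval $I$. Since $H$ is an isometry of $L^2$, (8) and (12) give
$$\Big(\int_IQ\Big)^2\le2\pi F^2\Big(\int_I\|A_t\sigma_t\|^2\Big)^{1/2}\Big(\int_I\|\sigma_t\|^2\Big)^{1/2}\le\pi\delta F^2\int_IQ.$$
Let $I$ increase to $\mathbb R$. □

As a consequence, the source condition of the indefinite kernel literature holds automatically, with every exponent below $1/2$, for almost every $t$.

**Corollary 9.** *For any $\nu$, $f\in\mathcal H_G$ and $0<\vartheta<1/2$, the set of $t$ with $f\notin|L_t|^\vartheta(L^2(\nu))$ has Hausdorff dimension at most $2\vartheta$.*

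*Proof.* Use Lemma 8 with $A_t=L_t$ and $v=f$, and fix $a>\vartheta$. Since $\|L_G\|\le\kappa^2$, the definition of $Q$ gives $Q(t,\delta)\le3Q(t',\delta)$ whenever $|t-t'|\le\delta/\kappa^2$. By (14), the set $\{t:Q(t,\delta)>\delta^{2a}\}$ is therefore covered by $O(\delta^{-2a})$ intervals of length $O(\delta)$. The parameters lying in this set for infinitely many $\delta=2^{-k}$ form a set of dimension at most $2a$.

For any other $t$, the spectral measure of $f$ with respect to $L_t$ gives $[-\delta,\delta]$ mass at most $2Q(t,\delta)=O(\delta^{2a})$. It thus integrates $|x|^{-2\vartheta}$, which is the source condition. Let $a\downarrow\vartheta$. □

### 2.3. Sharpness of the Estimate

**Proposition 10.** *The best constant in (9) is at least $q/(96e^2)$. For $q=\infty$ there is no finite constant, even for empirical measures.*

*Proof.* Let $\nu$ be uniform on $X=\{1,\dots,N\}$. Put $\sigma_j=\mathbf 1_{\{j,\dots,N\}}$ and $u_i=N\mathbf 1_{\{i\}}$. Then $\langle u_i,\sigma_j\rangle$ is $1$ for $i\ge j$ and $0$ otherwise. Let $a_0=2$ and $a_k=1/k$ for $k\ge1$. The $\sigma_j$ form a basis, so we can define kernels by
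$$\langle L_G\sigma_i,\sigma_j\rangle=a_{|i-j|},\qquad\langle L_K\sigma_i,\sigma_j\rangle=\langle u_i,\sigma_j\rangle-i\,a_{|i-j|}.$$
Both are symmetric, because $1-i/(i-j)=-j/(i-j)$ for $i>j$.

As in Pólya's criterion, $a_l=\sum_{k\ge1}c_k(k-l)_+$, where $c_k=a_{k-1}-2a_k+a_{k+1}\ge1/(2k^3)$. The number $(k-|i-j|)_+$ counts the windows of $k$ consecutive integers containing both $i$ and $j$. Its quadratic form is therefore the sum of the squared window sums. For $k\le N$, at most $2N$ windows meet $X$. So for $\sigma=\sum b_j\sigma_j$, the Cauchy–Schwarz inequality gives
$$\langle L_G\sigma,\sigma\rangle\ge\sum_{k=1}^N\frac{c_kk^2}{2N}\Big(\sum_jb_j\Big)^2\ge\frac{\log N}{4N}\langle u_N,\sigma\rangle^2.$$
Thus $G$ is a Mercer kernel, and $f=u_N$ has $\|f\|_G^2\le4N/\log N$.

By construction, $L_t\sigma_i=u_i+(t-i)L_G\sigma_i$. The norm $\|L_G\sigma_i\|_1$ is the total variation of the unimodal sequence $a_{|i-1|},\dots,a_{|i-N|},0$, which is at most $4$. Hence, for $|t-i|\le1/2$,
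$$\|L_t\sigma_i\|_{q'}\le N^{1/q}\|L_t\sigma_i\|_1\le3N^{1/q}.$$
Take $R=N^{-1/q}/12$ and $\eta=1/2$. By (10), $d_t(f,R)\ge3/4$ on an interval of length $N$. The constant in (9) is therefore at least $N^{-1/q}(\log N)/96$. Choose $N=\lceil e^q\rceil$, or let $N\to\infty$ if $q=\infty$. □

**Remark 11.** Symmetry cannot be dropped. On $[0,1]$ with Lebesgue measure, let $\phi_j(x)=\sqrt2\cos(j\pi x)$ and
$$G(u,x)=\sum_{j\ge1}2^{-j}\phi_j(u)\phi_j(x),\qquad K(u,x)=\sum_{j\ge1}2^{-j}\phi_j(u)\phi_{j+1}(x).$$
For $|t|<1$, every $K_t(u,\cdot)$ is orthogonal to $\sum_j(-t)^{j-1}\phi_j$. Hence $d_t(\phi_1,R)\ge(1-|t|)/\sqrt2$ for all $R$.

## 3. Sample Error and Learning Rate

### 3.1. Sample Error Estimate

**Definition 12.** We say that $\rho$ has variance power $s\in[0,1]$ if, for all measurable $f$ with $|f|\le M+\varepsilon$,
$$\int\big(V(y,f(x))-V(y,f^*(x))\big)^2d\rho\le c_s\big(\mathcal E(f)-\mathcal E(f^*)\big)^s.\tag{15}$$
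This always holds with $s=0$.

Let $\mathcal N$ denote covering numbers. We say that $G$ has capacity exponent $p\in(0,2)$ if the unit ball $\mathcal B$ of $\mathcal H_G$ satisfies
$$\log\mathcal N(\mathcal B,\zeta,L^2(\nu))\le c_p\zeta^{-p}\tag{16}$$
for all $\zeta>0$ and all empirical measures $\nu$.

These are the assumptions of [1]. To cover general $K$, define for $\mathbf w\in X^{2m}$
$$\mathcal U_{\mathbf w}=\Big\{\frac1{2m}\sum_{i=1}^{2m}g_iK_t(w_i,\cdot):\ |t|\le1,\ \frac1{2m}\sum_{i=1}^{2m}|g_i|^q\le1\Big\}.$$
We use the following condition, with $0<r<2$ and with $\ell_m$ equal to $1$ or $\log m$:
$$\log\mathcal N(\mathcal U_{\mathbf w},\zeta,L^2(\nu_{\mathbf w}))\le c_r\ell_m\zeta^{-r},\qquad\forall m,\ \mathbf w,\ \zeta>0.\tag{17}$$

**Lemma 13.**

*(a) If $K$ and $G$ are Hölder continuous of order $a\in(0,1]$, then (17) holds with $r=2n/(n+2a)$ and $\ell_m=1$.*

*(b) If $G\pm K$ are Mercer kernels and (16) holds, then (17) holds with $r=p/2$. Here $\ell_m=1$ for $q\ge2$, and $\ell_m=\log m$ for $q<2$.*

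*Proof.* The sets are uniformly bounded, so it suffices to consider $\zeta\le1$.

(a) The set $\mathcal U_{\mathbf w}$ lies in the convex hull of $\{\pm K_{1}(u,\cdot),\pm K_{-1}(u,\cdot):u\in X\}$, which has uniform covering numbers $O(\zeta^{-n/a})$. By [15, Theorem 2.6.9], the convex hull of a bounded class with $L^2$ covering numbers $O(\zeta^{-D})$ has logarithmic covering numbers $O(\zeta^{-2D/(D+2)})$. This proves (a); compare [5].

(b) The quadratic form of $K$ is dominated in absolute value by that of $G$. So there is a self-adjoint operator $J$ on $\mathcal H_G$ with
$$\|J\|\le1,\qquad K_t(u,\cdot)=(J+t)G_u.\tag{18}$$

Let $\omega_1(\nu)\ge\omega_2(\nu)\ge\cdots$ be the eigenvalues of $\Lambda_\nu=\int G_x\otimes G_x\,d\nu$ on $\mathcal H_G$. The image of $\mathcal B$ in $L^2(\nu)$ is an ellipsoid with semiaxes $\omega_j(\nu)^{1/2}$. Covering it at radius $\omega_j(\nu)^{1/2}/2$ takes at least $2^j$ balls. Thus (16) gives
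$$\omega_j(\nu)\le Cj^{-2/p}\tag{19}$$
for empirical measures, and then for all $\nu$ by the law of large numbers.

Let $\mathcal Z$ be the set of vectors $(2m)^{-1}\sum g_iG_{w_i}$ with $g$ as in $\mathcal U_{\mathbf w}$. We claim that
$$\log\mathcal N(\mathcal Z,\zeta,\mathcal H_G)\le C\ell_m\zeta^{-p}.\tag{20}$$
For $q\ge2$, the set $\mathcal Z$ lies in an ellipsoid with semiaxes $\omega_j(\nu_{\mathbf w})^{1/2}$, so (20) follows from (16).

For $q<2$, it lies in the absolutely convex hull of the $G_{w_i}$. Put $j=\min\{\lceil\zeta^{-p}\rceil,2m\}$. As in the greedy method of [16], select $j$ of these vectors, each farthest from the span of its predecessors. Let $d$ be the largest distance of any $G_{w_i}$ from the final span.

If $j=2m$, then $d=0$. Otherwise, the Gram determinant of the selected vectors is at least $d^{2j}$, and by (19) it is at most $(Cj)^j(j!)^{-2/p}$. In both cases $d^2\le Cj\zeta^2$.

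The components of $\mathcal Z$ in the span have a $\zeta$-net of size $(1+2\kappa/\zeta)^j$. For the orthogonal components we use Maurey's sampling argument: a convex combination of vectors of norm at most $d$ is within $d/\sqrt N$ of an average of $N$ of them. This gives a $\zeta$-net of size $(4m+1)^{Cj}$. Finally,
$$j\log(e\zeta^{-p})\le2\zeta^{-p}\log(2em).$$
This is clear if $\zeta^{-p}\le2m$, and otherwise follows because $\log(ex)/x$ decreases for $x\ge1$. Combining the two nets proves (20).

Take $\sqrt\zeta$-nets of $\mathcal Z$ and of $[-1,1]$. By (18) and (20), $\mathcal U_{\mathbf w}$ is covered by $\exp(C\ell_m\zeta^{-p/2})$ balls of $\mathcal H_G$ with radius $(2+\kappa)\sqrt\zeta$. By (16), each of these has a $\zeta$-net in $L^2(\nu_{\mathbf w})$ of size $\exp(C\zeta^{-p/2})$. □

The next proof applies the offset symmetrization of [17] to a class determined by a double sample.

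**Proposition 14.** *Assume (15), (17) and*
$$\ell_m(R\Delta^{-s/2})^r\le m\Delta^{2-s}.\tag{21}$$
*Then $\mathbb E\,S(\mathbf z,t)\le C\Delta$ for every $t\in[-1,1]$, which may depend on $\mathbf z$.*

*Proof.* Put $h_f=V(y,\pi(f)(x))-V(y,f^*(x))$, so that $|h_f|\le B:=2(M+\varepsilon)$. Write $\rho(h)$ and $\rho_{\mathbf z}(h)$ for true and empirical means. Let
$$a=\frac{\Delta^{1-s}}{\max\{c_s,B\}},\qquad c=\frac a{18},\qquad\varphi_f=2h_f-\frac a2h_f^2.$$
Then $|\varphi_f|\le3|h_f|$, and $\varphi_f$ is 3-Lipschitz in $f(x)$. By (15),
$$a\rho(h_f^2)\le\Delta^{1-s}\rho(h_f)^s\le\Delta+\rho(h_f).$$
With an independent copy $\mathbf z'$ of $\mathbf z$, it follows that
$$\begin{aligned}\rho(h_f)-2\rho_{\mathbf z}(h_f)&\le\Delta+\mathbb E_{\mathbf z'}\big[2(\rho_{\mathbf z'}-\rho_{\mathbf z})(h_f)-a\rho_{\mathbf z'}(h_f^2)\big]\\&\le\Delta+\mathbb E_{\mathbf z'}\big[(\rho_{\mathbf z'}-\rho_{\mathbf z})(\varphi_f)-c(\rho_{\mathbf z'}+\rho_{\mathbf z})(\varphi_f^2)\big].\end{aligned}$$

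Write $\lambda\sum|\alpha_i^{\mathbf z}|^q=\Delta N^q$, and let $k\ge0$ be the least integer with $N\le2^k$. Then $2N^q\ge2^k-1$. Also $f_{\mathbf z,t}\in2^{k+1}R\,\mathcal U_{\mathbf w}$, where $\mathbf w=(\mathbf x,\mathbf x')$. This class is unchanged when $z_i$ and $z_i'$ are exchanged. Introducing independent random signs $\xi_i$, we obtain
$$\mathbb E\,S\le2\Delta+2\,\mathbb E\sup_{k\ge0}\,(Z_k-2^{k-1}\Delta),\tag{22}$$
where
$$Z_k=\sup_{f\in2^{k+1}R\,\mathcal U_{\mathbf w}}\frac1m\sum_{i=1}^m\big(\xi_i\varphi_f(z_i)-c\varphi_f(z_i)^2\big).$$

Fix both samples and give $\mathbb R^m$ the normalized inner product. Put
$$\theta=\frac{2r}{2+r}<1,\qquad\zeta_k^2=\Delta^s2^{k\theta},\qquad\Gamma_k=m\Delta^{2-s}2^{k\theta}\ge1.$$
By (17) and (21), the vectors $\varphi=(\varphi_f(z_i))_i$ occurring in $Z_k$ have logarithmic covering numbers at most $C\Gamma_k(\zeta_k/\zeta)^r$ at radius $\zeta$. Let $\psi$ be the point nearest to $\varphi$ in a minimal $\zeta_k$-net. Then
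$$\langle\xi,\varphi\rangle-c\|\varphi\|^2\le\Big(\langle\xi,\psi\rangle-\frac c2\|\psi\|^2\Big)+c\zeta_k^2+\langle\xi,\varphi-\psi\rangle.$$

For each net point, the exponential of $cm$ times the bracket has expectation at most $1$. So, for $u\ge1$, all brackets are at most $(C\Gamma_k+u)/(cm)$ with probability at least $1-e^{-u}$. By Dudley's inequality in tail form [18, Theorem 8.1.6], with probability at least $1-2e^{-u}$ the last term is uniformly at most
$$\frac C{\sqrt m}\Big(\int_0^{\zeta_k}\sqrt{\Gamma_k(\zeta_k/\zeta)^r}\,d\zeta+\zeta_k\sqrt u\Big)\le C\Big(c\zeta_k^2+\frac{\Gamma_k+u}{cm}\Big).$$

Replace $u$ by $u+k$ and take a union bound. With probability at least $1-6e^{-u}$, we have $Z_k\le C\Delta(2^{k\theta}+k+u)$ for all $k$. Since $\theta<1$, the supremum in (22) is then at most $C\Delta u$. Integration in $u$ completes the proof. □

### 3.2. Deriving Learning Rates

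**Theorem 15.** *Let $1\le q<\infty$, and assume (5), (15) and (17).*

*(i) Choose $\lambda$ by (3) with*
$$\Delta=(\ell_m/m)^{2\beta/((4-2s+rs)\beta+2r)},\qquad R=\Delta^{-1/\beta}.$$
*Then $\int_{-1}^1\mathbb E\,e(\mathbf z,t)\,dt\le C\Delta$.*

*(ii) With the same $\lambda$, minimize (2) jointly over $\alpha$ and over $t$ in a closed interval $I\subset[-1,1]$ of positive length. The resulting parameter $\hat t$ satisfies $\mathbb E\,e(\mathbf z,\hat t)\le C\Delta/|I|$.*

*(iii) Choose instead $R=(\log m)^2m^{1/(2+2\beta)}$ and $\Delta=R/\sqrt m$, for large $m$. Then, for almost every fixed $t\in[-1,1]$,*
$$\mathbb E\,e(\mathbf z,t)=O\big((\log m)^2m^{-\beta/(2+2\beta)}\big)\qquad(m\to\infty).$$

*Proof.* In (i) and (ii), condition (21) holds with equality. Take $f=f_\mu$ with $\mu=1/R$. By (5), both $\mathcal E(f_\mu)-\mathcal E(f^*)$ and $\|f_\mu\|_G^2/R$ are at most $c_\beta\Delta$. Part (i) now follows from (4), (11) and Proposition 14. So does (ii), because $P(\mathbf z,\hat t,f_\mu)$ is at most the average of $P(\mathbf z,t,f_\mu)$ over $I$.

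For (iii), let $\mu_k=2^{-k/(2+2\beta)}$, and let $R_k$ be the value of $R$ at $m=2^k$. Apply Theorem 5 with $\nu=\rho_X$, exponent $\max\{q,2\}$, function $f_{\mu_k}$, radius $R_k$ and $\eta=\mu_k^\beta$. The exceptional sets have measure $O(k^{-2})$. By the Borel–Cantelli lemma, for almost every $t$ and all large $k$ there is $g$ with
$$\|g\|_{\max\{q,2\}}\le R_k,\qquad\|f_{\mu_k}-L_tg\|_1\le2\mu_k^\beta.$$

For $2^k\le m<2^{k+1}$, put $\alpha_i=g(x_i)/m$ in (2). The expected penalty is at most $\Delta$. Conditioning on $x_j$ and treating the term $i=j$ separately gives
$$\mathbb E\Big|\frac1m\sum_ig(x_i)K_t(x_i,x_j)-L_tg(x_j)\Big|\le\|K_t\|_\infty\Big(\frac R{\sqrt m}+\frac{2R}m\Big).$$
Since $\mu_k^\beta\le C\Delta$, we get $\mathbb E\,P(\mathbf z,t,f_{\mu_k})\le C\Delta$. With $s=0$, condition (21) reads $\ell_mR^r\le R^2$, which holds for large $m$. Apply (4) and Proposition 14. □

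For regular noise, almost every fixed kernel reaches the optimal exponent along the whole sequence of sample sizes. The extra difficulty is that the exceptional parameters of the empirical problem vary with the sample, so they must be controlled for all typical samples at once.

**Theorem 16.** *Let $1\le q\le2$, let $G\pm K$ be Mercer kernels, and assume (16). Suppose that $f^*\in\mathcal H_G$ with $\|f^*\|_G\le F$, that (15) holds with $s=1$, and that the conditional distributions $\rho(\cdot|x)$ have densities bounded by $d_1$. With $\ell_m$ as in Lemma 13(b), choose $\lambda$ by (3) with*
$$\Delta=(\ell_m/m)^{2/(2+p)},\qquad R=\Delta^{-1/2}.$$
*Then:*

*(i) $\int_{-1}^1\mathbb E\,e(\mathbf z,t)\,dt\le C\Delta$;*

*(ii) for almost every fixed $t\in[-1,1]$, $\mathbb E\,e(\mathbf z,t)=O(\Delta\log^2m)$ as $m\to\infty$.*

*Proof.* The conditional risk $v\mapsto\int V(y,v)\,d\rho(y|x)$ has derivative $\rho(y<v-\varepsilon|x)-\rho(y>v+\varepsilon|x)$. This derivative is $2d_1$-Lipschitz and vanishes at $f^*(x)$ for almost every $x$. The conditional excess risk is therefore at most $d_1(v-f^*(x))^2$.

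Let $Q_{\mathbf x}(t,\delta)$ be the function of Lemma 8 for $L^2(\nu_{\mathbf x})$, $A_t=L_t$ and $v=f^*$. In (7), use the minimizer $g$ defining $Q_{\mathbf x}(t,\Delta)$, which depends only on $\mathbf x$. As $q\le2$, its penalty is at most $\Delta+\Delta^2\|g\|_2^2$. Condition (21) holds with $r=p/2$. Taking the expectation over the outputs first, we obtain from (4) and Proposition 14
$$\mathbb E\,e(\mathbf z,t)\le C\Delta+C\,\mathbb E\,Q_{\mathbf x}(t,\Delta).\tag{23}$$
Part (i) follows from (14). We prove (ii) in three steps.

*Step 1: typical samples.* Consider $2^k\le m<2^{k+1}$ with $k$ large. Let $\delta$ be the largest value of $\Delta$ on this block, so that $2^{-2k/(2+p)}\le\delta\le C\Delta$. Put
$$\gamma=k^22^{-k},\qquad\omega=\frac{\delta^2}{48\gamma}\ge\gamma,\qquad T=\Lambda_{\rho_X}+\gamma.$$

We use the operator Bernstein inequality in the following form [19, Theorem 3.1, its proof, and Section 3.2]. Let $Y_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le U$ and $\|\sum\mathbb EY_i^2\|\le v$. For $y>0$ with $y^2\ge v+Uy/3$,
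$$\mathbb P\Big\{\Big\|\sum Y_i\Big\|>y\Big\}\le\frac{14\operatorname{tr}\sum\mathbb EY_i^2}{v}\exp\Big(-\frac{y^2/2}{v+Uy/3}\Big).$$

Take $Y_i=T^{-1/2}(G_{x_i}\otimes G_{x_i}-\Lambda_{\rho_X})T^{-1/2}$ and $U=\kappa^2/\gamma$. Then $\|Y_i\|\le U$, $\|\mathbb EY_i^2\|\le U$ and $\operatorname{tr}\mathbb EY_i^2\le U^2$. With $v=mU$ and $y=m/2$, we find that
$$T/2\le\Lambda_{\nu_{\mathbf x}}+\gamma\le2T\tag{24}$$
fails with probability at most $14Ue^{-3m/(28U)}\le1/m$.

*Step 2: exceptional sets independent of the sample.* For $h\in\mathcal H_G$, apply Lemma 8 on $\mathcal H_G$ with
$$A_t=T^{1/2}(J+t)T^{1/2},\qquad v=T^{1/2}h.$$
Call the resulting function $Q_h(t)$. By (14), its integral is at most $\pi\delta\|h\|_G^2$.

Let $e_1,\dots,e_N$ be orthonormal eigenvectors of $\Lambda_{\rho_X}$ for all eigenvalues above $\omega$. By (19), $N\le C\omega^{-p/2}$. By Markov's inequality, the conditions
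$$\sum_{j\le N}Q_{e_j}(t)\le\omega,\qquad Q_{f^*}(t)\le k^2\delta\tag{25}$$
hold outside a set of measure at most
$$C\gamma^{1+p/2}\delta^{-1-p}+Ck^{-2}\le Ck^42^{-kp^2/(4+2p)}+Ck^{-2}.$$
This is summable in $k$. So almost every $t$ satisfies (25) for all large $k$.

*Step 3: transfer to the sample.* Assume (24), (25) and $|t|\le1$, and write $Q=Q_{\mathbf x}(t,\delta)$. By (12), there is $\sigma\in L^2(\nu_{\mathbf x})$ with
$$Q=\langle f^*,\sigma\rangle=\|\sigma\|_2^2+\delta^{-2}\|L_t\sigma\|_2^2.$$
Put $b=L_G\sigma$ and $\tau=T^{-1/2}b$, and let $W=\|\tau\|_G^2+\delta^{-2}\|A_t\tau\|_G^2$.

For $h\in\mathcal H_G$, (24) gives $\langle h,b\rangle_G^2=\langle h,\sigma\rangle^2\le2\langle Th,h\rangle_G\|\sigma\|_2^2$. Hence $\|\tau\|_G^2\le2\|\sigma\|_2^2$. By (18), $L_t\sigma=(J+t)b$, so (24) also gives
$$\|A_t\tau\|_G^2\le2\|L_t\sigma\|_2^2+8\gamma\|b\|_G^2.$$
Therefore
$$W\le2Q+8\gamma\delta^{-2}\|b\|_G^2.\tag{26}$$

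By (13), $\langle h,b\rangle_G^2\le Q_h(t)W$ for every $h$. On the orthogonal complement of $e_1,\dots,e_N$ we have $T\le2\omega$. Thus
$$\|b\|_G^2\le\sum_{j\le N}Q_{e_j}(t)W+2\omega\|\tau\|_G^2\le3\omega W.$$
Now (26) becomes $W\le2Q+W/2$, that is, $W\le4Q$. It follows that
$$Q^2=\langle f^*,b\rangle_G^2\le4Q_{f^*}(t)\,Q,$$
and so $Q\le4k^2\delta$.

Finally, $Q_{\mathbf x}(t,\Delta)\le Q$, and $Q\le\kappa^2F^2$ for every sample. Hence $\mathbb E\,Q_{\mathbf x}(t,\Delta)\le4k^2\delta+\kappa^2F^2/m$. Together with (23), this proves (ii). □

**Corollary 17.** *Let $G_1,\dots,G_k$ be Mercer kernels with capacity exponent $p$, and let $1\le q\le2$. Let $\rho$ have any marginal, bounded conditional densities and variance power $1$, with $f^*\in\mathcal H_{G_1}+\dots+\mathcal H_{G_k}$. Then, for almost every $c\in\mathbb R^k$, scheme (2) with kernel $\sum c_jG_j$ and $\lambda$ as in Theorem 16 has expected excess error*
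$$O\big(m^{-2/(2+p)}\log^3m\big).$$

*Proof.* Fix an integer $a\ge1$ and put $G=a\sum G_j$. Then $\mathcal H_G=\sum\mathcal H_{G_j}$, and $G$ satisfies (16). For $c\in[-a,a]^k$ and $K=\sum c_jG_j$, both $G\pm K$ are Mercer kernels, and $K_t$ has coefficients $c+ta(1,\dots,1)$. By Theorem 16(ii), the exceptional coefficients in this cube meet every line of direction $(1,\dots,1)$ in a null set. Apply Fubini's theorem and let $a\to\infty$. □

**Remark 18.** The order $m^{-2/(2+p)}$ is the usual minimax order under these assumptions. We recall the standard argument. Suppose that $\omega_j(\rho_X)\asymp j^{-2/p}$, with $L^2(\rho_X)$-orthonormal eigenfunctions $\phi_j$. Take additive noise with density $b^{-1}\cos^2(\pi y/2b)$ on $[-b,b]$, where $b>\varepsilon$ and $M\ge b+\kappa$. The excess error is then comparable to the squared $L^2$ distance for truncated functions, so (15) holds with $s=1$.

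For a small constant $c$ and $N=\lfloor m^{p/(2+p)}\rfloor$, the targets $cm^{-1/2}\sum_{j\le N}\pm\phi_j$ lie in $\mathcal B$. The noise has finite Fisher information, so changing one sign moves $\rho$ by $O(c^2/m)$ in squared Hellinger distance. Assouad's lemma [20] gives a lower bound of order $N/m$ for every estimator. Thus, for $q=2$ and $t$ drawn uniformly from any fixed subinterval of $[-1,1]$, Theorem 16(i) is minimax optimal with no logarithmic loss.

**Remark 19.** Theorem 16 and Corollary 17 also hold for the least square loss, with no condition on the bounded noise. Their proofs use only four properties of the loss: truncation does not increase it, it is bounded and Lipschitz on the truncated range, (15) holds with $s=1$, and the conditional excess risk is at most quadratic. The least square loss always has these properties.

We close with a comparison with [1]. For a Mercer kernel satisfying (5), (15) and (16), Theorem 17 of [1] gives, with exponential confidence, the exponent
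$$\min\Big\{\frac{2\beta}{1+\beta},\ \frac{2q\beta}{(4-2s+ps)\beta q+2p(\beta+q)}\Big\}.$$
Impose the same three conditions on $G=K_++K_-$, and consider the indefinite kernels $(1+t)K_+-(1-t)K_-$. Theorem 15 and Lemma 13(b) give the exponent
$$\frac{4\beta}{(8-4s+ps)\beta+2p},$$
in expectation, for random or tuned $t$, and up to a logarithm when $q<2$. This exponent is strictly larger for every $q$, and it does not depend on $q$.

## References

[1] H. Tong, D.-R. Chen, and F. Yang, "A simpler approach to coefficient regularized support vector machines regression," *Abstract and Applied Analysis*, vol. 2014, Article ID 206015, 2014.

[2] Q. Wu and D.-X. Zhou, "SVM soft margin classifiers: linear programming versus quadratic programming," *Neural Computation*, vol. 17, pp. 1160–1187, 2005.

[3] N. Srebro, "How good is a kernel when used as a similarity measure?" in *Proceedings of COLT*, 2007.

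[4] C. S. Ong, X. Mary, S. Canu, and A. J. Smola, "Learning with non-positive kernels," in *Proceedings of ICML*, 2004.

[5] L. Shi, Y.-L. Feng, and D.-X. Zhou, "Concentration estimates for learning with $l^1$-regularizer and data dependent hypothesis spaces," *Applied and Computational Harmonic Analysis*, vol. 31, pp. 286–302, 2011.

[6] H. Tong, D.-R. Chen, and F. Yang, "Support vector machines regression with $l^1$-regularizer," *Journal of Approximation Theory*, vol. 164, pp. 1331–1344, 2012.

[7] H. Sun and Q. Wu, "Least square regression with indefinite kernels and coefficient regularization," *Applied and Computational Harmonic Analysis*, vol. 30, pp. 96–109, 2011.

[8] Z.-C. Guo and L. Shi, "Optimal rates for coefficient-based regularized regression," *Applied and Computational Harmonic Analysis*, vol. 47, pp. 662–701, 2019.

[9] Y. Mao, L. Shi, and Z.-C. Guo, "Coefficient-based regularized distribution regression," arXiv:2208.12427.

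[10] F. Liu, L. Shi, X. Huang, J. Yang, and J. A. K. Suykens, "Analysis of regularized least-squares in reproducing kernel Kreĭn spaces," *Machine Learning*, vol. 110, 2021.

[11] B. Simon and T. Wolff, "Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians," *Communications on Pure and Applied Mathematics*, vol. 39, pp. 75–90, 1986.

[12] J.-M. Combes and P. D. Hislop, "Localization for some continuous, random Hamiltonians in $d$-dimensions," *Journal of Functional Analysis*, vol. 124, pp. 149–180, 1994.

[13] Q. Wu and D.-X. Zhou, "Learning with sample dependent hypothesis spaces," *Computers and Mathematics with Applications*, vol. 56, pp. 2896–2907, 2008.

[14] S. K. Pichorides, "On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov," *Studia Mathematica*, vol. 44, pp. 165–179, 1972.

[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

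[16] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constructive Approximation*, vol. 37, pp. 455–466, 2013.

[17] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: localization through offset Rademacher complexity," in *Proceedings of COLT*, 2015.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statistics and Probability Letters*, vol. 127, pp. 111–119, 2017; numbering as in arXiv:1112.5448.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
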